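# Projection results for vehicle routing: capacity and metric inequalities with bounded right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Salazar-González showed that flow and set partitioning formulations of the Capacitated Vehicle Routing Problem yield subtour elimination and multistar inequalities by projection. None of those formulations yields the *rounded capacity* inequalities, even the ones with right-hand side 2.

For $n$ customers, integer capacity $Q$ and any fixed $k$, we construct a multi-commodity flow formulation of size $(nQ)^{O(k)}$. We prove that:

- it implies all knapsack large multistar inequalities, all rounded capacity inequalities with right-hand side at most $k$, and the remaining ones up to a factor $k/(k+1)$;
- it implies every 'metric' inequality with integer coefficients and right-hand side at most $k$ that is valid when deliveries may be split, a condition equivalent to validity for unit demands;
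- for $k$ large in terms of $p$ and $\varepsilon$, it implies up to a factor $1-\varepsilon$ every metric inequality that is valid for split deliveries and distinguishes at most $p$ customer locations, whatever its right-hand side;
- size $n^{\Omega(k)}$ is necessary for the rounded capacity results, even when $Q=2$.

A variant of size $n^{O(k^2\log(Q+1))}$ implies all valid metric inequalities with integer coefficients and right-hand side at most $k$, for arbitrary demands.

**Key words.** Vehicle routing – Projection – Extended formulations – Monotone formulas

## 1. Introduction

Formulations of the *Capacitated Vehicle Routing Problem* (CVRP) are conveniently compared by projecting their linear programming (LP) relaxations onto the arc variables. Gouveia [10] showed that a one-commodity flow formulation yields the *generalized large multistar* (GLM) inequalities. Letchford and Salazar-González [14] extended this to a systematic comparison. Their multi-commodity flow formulations imply the GLM and subtour elimination inequalities. Their set partitioning relaxation is at least as strong, and implies the *knapsack large multistar* (KLM) inequalities of [13] (see [14, Theorem 6 and Corollary 1]). The same authors later obtained the KLM inequalities from a relaxation solvable in pseudo-polynomial time [15], and studied further such relaxations in [16]. Other recent ways of strengthening compact formulations appear in [7, 23].

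The *rounded capacity* (RC) inequalities, on which cutting plane algorithms for the CVRP mainly rely, are missing from this list. The set partitioning relaxation can violate them by a factor arbitrarily close to 2. Their separation problem is strongly $\mathcal{NP}$-hard [6]. Those with a fixed right-hand side can be separated by enumerating near-minimum cuts [12], but the list of cuts depends on the point being separated, so this gives no formulation. We know of no earlier formulation of polynomial or pseudo-polynomial size that implies even the RC inequalities with right-hand side 2.

We give such formulations, one for each *level* $k$. They also imply many *metric* inequalities, that is, inequalities whose coefficients obey the triangle inequality. For fixed $k$ the results are as follows.

- Size $(nQ)^{O(k)}$ suffices for the KLM inequalities, the RC inequalities with right-hand side at most $k$, and all metric inequalities with integer coefficients and right-hand side at most $k$ that remain valid for split deliveries (Theorem 1).
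- Metric inequalities that are valid for split deliveries and distinguish at most $p$ customer locations hold up to a factor $1-\varepsilon$ once $k\ge p(4p/\varepsilon)^p$ (Theorem 2).
- The condition on split deliveries in Theorem 1 can be removed at quasi-polynomial cost (Theorem 3). The dependence on $Q$ can be removed if we ask only for the GLM inequalities and for inequalities that remain valid at a slightly larger capacity (Theorem 4).
- Any formulation implying the RC inequalities with right-hand side at most $k$ needs size $n^{\Omega(k)}$ in the worst case (Theorem 5).

Our main tool is due to Fiorini, Huynh and Weltge [9], who strengthen a relaxation by repeatedly 'evaluating' a Boolean formula on polytopes. Their work builds on [4, 5, 11]. In [9] the formula is written in the original variables, and each round fixes one of them. Here the formula describes which vehicle serves which customer, and each round adds a terminal to a multi-commodity flow. The lower bound is a short reduction from a theorem of Sinha [21].

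Section 2 recalls known formulations and introduces metric inequalities. Section 3 describes the new formulations, and Section 4 studies their projections. Section 5 contains the lower bound, and Section 6 some closing remarks.

Our notation follows [14]. The graph is complete and directed, with arc set $A$, depot $0$, customers $V_c=\{1,\dots,n\}$, $n\ge2$, and $V=V_c\cup\{0\}$. The capacity $Q$ and the demands $q_i$ are integers with $1\le q_i\le Q$. We write $q(S)=\sum_{i\in S}q_i$ and $x(F)=\sum_{a\in F}x_a$. The arcs leaving and entering $S$ form $\delta^+(S)$ and $\delta^-(S)$. The fleet is unlimited. A bound on the number of vehicles can be appended to any of our formulations, but we say nothing about inequalities whose validity depends on it.

## 2. The CVRP: known formulations and inequalities

### 2.1. The two-index formulation

A *route* is a directed circuit through the depot. It is *feasible* if its customers have total demand at most $Q$. A *solution* is a set of feasible routes visiting each customer exactly once. Let $P\subseteq\mathbb R^A$ be the convex hull of the incidence vectors $x^\sigma$ of the solutions $\sigma$. Points of $P$ satisfy the degree equations

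$$x(\delta^+(\{i\}))=x(\delta^-(\{i\}))=1\qquad(i\in V_c),\tag{1}$$

which give $x(\delta^+(S))=x(\delta^-(S))$ for $S\subseteq V_c$. They also satisfy the RC inequalities

$$x(\delta^+(S))\ge\lceil q(S)/Q\rceil\qquad(S\subseteq V_c).\tag{2}$$

Let $KP=\operatorname{conv}\{y\in\{0,1\}^{V_c}:\sum_iq_iy_i\le Q\}$. If $\alpha\ge0$ and $\alpha y\le\beta$ is valid for $KP$, the corresponding KLM inequalities are

$$\beta\,x(\delta^+(S))\ge\sum_{i\in S}\alpha_i+\sum_{i\in S}\sum_{j\in V_c\setminus S}\alpha_j(x_{ij}+x_{ji})\qquad(S\subseteq V_c).\tag{3}$$

The case $(\alpha,\beta)=(q,Q)$ gives the GLM inequalities. These imply the *fractional capacity* (FC) inequalities $x(\delta^+(S))\ge q(S)/Q$. A non-negative integer vector satisfying (1) and the FC inequalities is the incidence vector of a solution.

### 2.2. A multi-commodity flow formulation

Let $B$ be the set of vectors $x$ satisfying (1) for which there exist, for each $i\in V_c$, a unit flow $f^i\ge0$ from $0$ to $i$ and a unit flow $g^i\ge0$ from $i$ to $0$ such that

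$$f^i+g^i\le x,\qquad f^i_{ji}=x_{ji},\qquad g^i_{ij}=x_{ij}\qquad(i\in V_c,\ j\ne i),\tag{4}$$

$$\sum_{j\in V_c\setminus\{i\}}q_j\big(f^i(\delta^+(\{j\}))+g^i(\delta^-(\{j\}))\big)\le Q-q_i\qquad(i\in V_c),\tag{5}$$

$$(f^i_a+g^i_a)_{i\in V_c}\in x_a\,KP\qquad(a\in A).\tag{6}$$

Without (6), this is the second multi-commodity flow formulation of [14, Subsection 3.4]. The use of knapsack constraints, and the next proposition, are essentially from [15].

In a solution, let $f^i$ and $g^i$ be the parts of the route of $i$ before and after $i$. The vector in (6) is then zero or the indicator of the route using $a$, so $P\subseteq B$. Since $KP$ is a projection of the path polytope of the usual dynamic programming network, $B$ can be described with $O(n^3Q)$ variables and constraints.

**Proposition 1.** *Every $x\in B$ satisfies the KLM inequalities.*

*Proof.* By (6), $\beta x(\delta^+(S))\ge\sum_j\alpha_j(f^j+g^j)(\delta^+(S))$. For $j\in S$ we have $g^j(\delta^+(S))\ge1$. For $j\notin S$, (4) gives $f^j(\delta^+(S))\ge\sum_{i\in S}x_{ij}$ and $g^j(\delta^+(S))=g^j(\delta^-(S))\ge\sum_{i\in S}x_{ji}$. □

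The RC inequalities do not follow. Take unit demands and $n=Q+1\ge3$. Give all routes with $Q$ customers the same weight, chosen so that each customer is covered once. This is feasible for the set partitioning relaxation, even with elementary routes, and the resulting vector $x$ lies in $B$. But $x(\delta^+(V_c))=1+1/Q$, whereas (2) requires 2.

### 2.3. Metric inequalities

For $w\in\mathbb R^A$ put $w_{ii}=0$, and let $w(W)$ denote the total weight of a walk $W$.

**Definition 1.** *A vector $w\ge0$ is* metric *if $w_{ij}\le w_{il}+w_{lj}$ for all $i,j,l\in V$, and $w_{ij}=0$ implies $w_{ji}=0$. An inequality $wx\ge\gamma$ is* metric *if $w$ is.*

For metric $w$, the relation $w_{ij}=0$ is an equivalence relation on $V$, and $w_{ij}$ depends only on the *classes* of $i$ and $j$. The classes can be thought of as locations. The *order* of $w$ is the number of classes other than that of the depot.

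A *split solution* is a finite list of routes, each delivering a positive integer amount to every customer it visits and at most $Q$ in total, such that each customer $j$ receives $q_j$ altogether. We call $wx\ge\gamma$ *split-valid* if every split solution has weight at least $\gamma$. A split-valid inequality is valid for $P$. For unit demands the two notions coincide.

For $S\subseteq V_c$, let $w^S$ be the indicator of $\delta^+(S)\cup\delta^-(S)$, and put $\rho(S)=\lceil q(S)/Q\rceil$. Here are three examples of metric inequalities.

- The RC inequality, written as $w^Sx\ge2\rho(S)$, is split-valid and has order 1.
- Let $r(S)$ be the least number of bins of capacity $Q$ needed to pack the demands in $S$. Then $w^Sx\ge2r(S)$ is valid, but in general not split-valid.
- Take $H\subseteq V_c$ and disjoint sets $T_1,\dots,T_m\subseteq V_c$ such that $b=\sum_l\big(\rho(T_l)+\rho(T_l\cap H)+\rho(T_l\setminus H)\big)$ is odd. The *comb* inequality $(w^H+\sum_lw^{T_l})x\ge b+1$ (compare [17]) has order at most $2m+1$. It is split-valid, since the left-hand side is even and at least $\frac12\sum_l(w^{T_l}+w^{T_l\cap H}+w^{T_l\setminus H})x\ge b$.

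In fact, every valid inequality follows from a metric one. The argument parallels the 'tight triangular form' of Naddef and Rinaldi [18].

**Proposition 2.** *$P$ is described by non-negativity, the equations (1), and the valid metric inequalities with integer coefficients.*

*Proof.* Let $ax\ge b$ be valid, with $a$ integral. For each pair of customers, replace $a_{ij}$ by $\min\{a_{ij},a_{i0}+a_{0j}\}$. This strengthens the inequality. It remains valid, because a route can be cut in two at any arc between customers. The triangle inequalities with middle vertex $0$ now hold.

Next add $M$ times each of the $2n$ equations (1). This does not affect the triangle inequalities with middle vertex $0$, and it adds $2M$ to the slack of those on three distinct vertices whose middle vertex is a customer. For a large integer $M$, all coefficients are positive and all triangle inequalities hold. □

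We shall use the triangle inequality in the following form.

**Lemma 1.** *Let $w$ be metric and let $W$ be a closed walk from the depot. Let $T$ be a non-empty set of customers, each equivalent to a vertex of $W$. Then some route with customer set $T$ has weight at most $w(W)$.*

*Proof.* Visit the members of $T$ in the order in which $W$ first meets their classes. This route has the same weight as a walk obtained from $W$ by skipping and repeating vertices. □

## 3. The CVRP: nested flow formulations

Suppose that $q(S)>Q$ and $i\in S$. In every solution, some $j\in S$ is not on the route of $i$. If we knew $j$, arc-disjoint flows from the depot to $i$ and to $j$ would force $x(\delta^-(S))\ge2$. The difficulty is that $j$ depends on both $S$ and the solution, while one formulation must serve all sets $S$. A monotone formula for the condition $q(S)>Q$ lets us find $j$ with a small number of case distinctions. We now set this up in general.

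### 3.1. Skeletons

A *skeleton* is a list $K=(K_1,\dots,K_t)$, $t\ge0$, of routes with disjoint customer sets. Let $J(K)$ be its set of customers, $A(K)$ its set of arcs, and $w(K)$ its weight. A solution $\sigma$ *extends* $K$ if skipping all customers outside $J(K)$, and discarding the routes that become empty, leaves exactly the routes of $K$. In that case, put $\pi_\sigma(j)=s$ if $j$ lies on the route of $\sigma$ that gives rise to $K_s$, and $\pi_\sigma(j)=0$ if $j$ lies on none of these $t$ routes.

For $j\in V_c$ and $s\in\{0,\dots,t\}$, define a set of skeletons $\mathcal K(j,s)$ as follows.

- If $j\notin J(K)$ and $s\ge1$, it consists of the skeletons obtained by inserting $j$ anywhere in $K_s$.
- If $j\notin J(K)$ and $s=0$, its only member is $K$ with a new route $0,j,0$ appended.
- If $j\in J(K)$, it is $\{K\}$ when $s\ge1$ and $j$ lies on $K_s$, and is empty otherwise.

If $\sigma$ extends $K$, then for each $j$ it extends a member of $\mathcal K(j,\pi_\sigma(j))$.

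Let $\Omega$ be the set of closed walks that meet the depot only at their ends and whose demand, counted with multiplicity, is at most $Q$. For $R\in\Omega$, let $\chi^R$ count how often $R$ uses each arc. Let $X_0(K)$ be the set of vectors $x$ satisfying (1) for which there exist a unit flow $\varphi^a\ge0$ from $u$ to $v$ for each $a=(u,v)\in A(K)$, and a vector $z\in\mathbb R^\Omega_+$, such that

$$x=\sum_{a\in A(K)}\varphi^a+\sum_{R\in\Omega}z_R\chi^R,\tag{7}$$

$$\sum_{j\in V_c}q_j\sum_{a\in A(K)}\varphi^a(\delta^-(\{j\}))\le tQ.\tag{8}$$

The second sum in (7) can be written as a flow in an acyclic network whose nodes are (customer, load) pairs. Hence, if $|J(K)|\le k$, the polytope $X_0(K)\subseteq[0,1]^A$ has a description of size $O(n^2(k+Q))$. For the empty skeleton, $X_0(\emptyset)$ is the set partitioning relaxation with non-elementary routes [14, Subsection 4.2].

If $\sigma$ extends $K$, then $x^\sigma\in X_0(K)$. Indeed, take for $\varphi^a$ the piece of $\sigma$ between the ends of $a$, and let $z$ select the remaining routes.

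If $w$ is metric, a unit flow from $u$ to $v$ has weight at least $w_{uv}$. Therefore every $x\in X_0(K)$ satisfies

$$wx\ \ge\ w(K)+\sum_{R\in\Omega}z_Rw(R)\ \ge\ w(K).\tag{9}$$

### 3.2. Monotone formulas

A *monotone formula* $\psi$ is a rooted tree whose inner nodes are labelled $\wedge$ or $\vee$ and whose leaves are labelled by variables $y_e$ or by constants. Its *size* is its number of leaves. It *accepts* a set $G$ of indices if it is true when exactly the variables indexed by $G$ are true. Otherwise it *rejects* $G$.

Given polytopes $Y_e\subseteq[0,1]^A$, define the polytope $\psi[Y]$ by reading $y_e$ as $Y_e$, 'true' as $[0,1]^A$, 'false' as $\emptyset$, $\wedge$ as intersection, and $\vee$ as the convex hull of the union. This construction and the argument for the next lemma come from [9].

**Lemma 2.** *If $\psi$ accepts $G$, then $[0,1]^A\cap\bigcap_{e\in G}Y_e\subseteq\psi[Y]$. If $\psi$ rejects $G$, then $\psi[Y]\subseteq\operatorname{conv}\bigcup_{e\notin G}Y_e$.*

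*Proof.* Both statements are clear at a leaf, and we use induction. If a $\wedge$-node accepts, all its children accept; if it rejects, some child rejects. If a $\vee$-node accepts, some child accepts; if it rejects, all its children reject. In each case the required inclusion passes from these children to the node. □

For each $t$ we use a formula $\psi_t$ in variables $y_{js}$, where $j\in V_c$ and $0\le s\le t$. A map $\pi:V_c\to\{0,\dots,t\}$ is a *feasible assignment* if $q(\pi^{-1}(s))\le Q$ for $s=1,\dots,t$. We identify it with the set of pairs $(j,\pi(j))$. The formula $\psi_t$ is *admissible* if it accepts every feasible assignment.

Our main choice of $\psi_t$ is the following. For a set $G$ of pairs and $U\subseteq\{1,\dots,t\}$, let
$$D_U(G)=\{j\in V_c:\ (j,s)\notin G\text{ for all }s\in\{0,\dots,t\}\setminus U\}.$$
The *Hall formula* accepts $G$ if and only if

$$q(D_U(G))\le|U|\,Q\qquad\text{for all }U\subseteq\{1,\dots,t\}.\tag{10}$$

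By the max-flow/min-cut theorem, (10) holds if and only if there are integers $d_{js}\ge0$, vanishing outside $G$, with $\sum_sd_{js}=q_j$ for all $j$ and $\sum_jd_{js}\le Q$ for all $s\ge1$. In particular, the Hall formula is admissible.

To bound its size, we use a classical result. For every $b$, the function 'at least $b$ of $N$ inputs are true' has a monotone formula of size polynomial in $N$ (Ajtai, Komlós and Szemerédi [1], Valiant [22]). The sorting networks of [1] give a polynomial-time construction. For a given $U$, condition (10) is such a function of the disjunctions $\bigvee_{s\notin U}y_{js}$, with the $j$th disjunction repeated $q_j$ times. So the Hall formula can be taken to have size $(t+1)2^t(nQ)^{O(1)}$.

### 3.3. The formulation

Fix a level $k\ge1$ and admissible formulas $\psi_0,\dots,\psi_{k-1}$. For $r\ge1$ and a skeleton $K$ with $t$ routes and $|J(K)|+r\le k$, define

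$$X_r(K)=X_0(K)\cap\psi_t[Y],\qquad\text{where}\qquad Y_{js}=\operatorname{conv}\bigcup_{K'\in\mathcal K(j,s)}X_{r-1}(K').\tag{11}$$

The *nested flow relaxation* of level $k$ is $B\cap X_k(\emptyset)$. The constraints of any other valid formulation, such as those in [15, 16], may be added without affecting the implications proved below.

**Proposition 3.** *The nested flow relaxation contains $P$, and its integer points are the incidence vectors of solutions. If each $\psi_t$ has size at most $\Lambda$, it is the projection of a linear system with $O\big(n^3Q+n^2(k+Q)(k\Lambda+1)^k\big)$ variables and constraints.*

*Proof.* We show by induction on $r$ that $x^\sigma\in X_r(K)$ whenever $\sigma$ extends $K$. The case $r=0$ was treated above. For $r\ge1$, the induction hypothesis gives $x^\sigma\in Y_{j,\pi_\sigma(j)}$ for all $j$. As $\pi_\sigma$ is a feasible assignment, $\psi_t$ accepts it, and Lemma 2 gives $x^\sigma\in\psi_t[Y]$. Every solution extends the empty skeleton, so the relaxation contains $P$. Its integer points are solutions because $B$ implies (1) and the FC inequalities.

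Unfold (11) into a tree whose inner nodes are intersections and convex hulls, and whose leaves are polytopes $X_0(K)$ or constants. Since $|\mathcal K(j,s)|\le k$, the number $L_r$ of leaves needed for $X_r(K)$ satisfies $L_0=1$ and $L_r\le1+k\Lambda L_{r-1}$. Thus $L_k\le(k\Lambda+1)^k$. After suppressing nodes with a single child, the tree has at most $2L_k$ nodes.

Following Balas [3], give each node $v$ a scalar $\lambda_v\ge0$ and a vector $x^v$, and impose the following constraints.

- At a leaf, impose its linear system on $x^v$, with all constant terms multiplied by $\lambda_v$. At an empty leaf, set $(\lambda_v,x^v)=0$.
- At an intersection node, set $(\lambda_v,x^v)$ equal to the pair of each child.
- At a convex hull node, set $(\lambda_v,x^v)$ equal to the sum of the pairs of its children.

At a leaf, $\lambda_v=0$ forces $x^v=0$. By induction, the feasible pairs at $v$ are therefore $0$ and the non-negative multiples of the pairs $(1,x)$ with $x$ in the polytope of $v$. Setting $(\lambda_v,x^v)=(1,x)$ at the root, and adding the system for $B$, gives the required description. □

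All our projection results follow from the next lemma. Let $w$ be metric, and let $Z$ be a union of classes that contains the depot. Call the classes outside $Z$ *active*. For a skeleton $K$ with $t$ routes, let $\nu(K)$ be the number of pairs $(s,c)$ such that $c$ is an active class met by $K_s$. Let $G(K)$ consist of

- the pairs $(j,s)$ with $j\in Z\cap V_c$ and $0\le s\le t$, and
- the pairs $(j,s)$ with $1\le s\le t$ such that $K_s$ meets the class of $j$.

**Lemma 3.** *Let $\mathcal H$ be a halfspace and let $1\le\ell\le k$. Suppose that $X_0(K)\subseteq\mathcal H$ for every skeleton $K$ with $|J(K)|=\nu(K)$ such that either*

*(i) $\nu(K)=\ell$, or*

*(ii) $\nu(K)<\ell$ and $\psi_t$ accepts $G(K)$, where $t$ is the number of routes of $K$.*

*Then $X_k(\emptyset)\subseteq\mathcal H$.*

*Proof.* We show, for $i=\ell,\ell-1,\dots,0$, that $X_{k-i}(K)\subseteq\mathcal H$ whenever $|J(K)|=\nu(K)=i$. If (i) or (ii) holds, this follows from $X_{k-i}(K)\subseteq X_0(K)$.

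Otherwise $i<\ell$ and $\psi_t$ rejects $G(K)$. By Lemma 2 and (11), $X_{k-i}(K)$ lies in the convex hull of the polytopes $X_{k-i-1}(K')$ with $K'\in\mathcal K(j,s)$ and $(j,s)\notin G(K)$. For such a pair, the class of $j$ is active, and either $s=0$ or $K_s$ misses that class. If $j\in J(K)$, the set $\mathcal K(j,s)$ is therefore empty. If $j\notin J(K)$, each of its members has $|J(K')|=\nu(K')=i+1$, and the induction hypothesis applies. □

## 4. The CVRP: projections of the nested formulations

Let $F_k$ be the nested flow relaxation of level $k$ built from the Hall formulas. We first record what acceptance means for them.

**Lemma 4.** *If the Hall formula accepts $G(K)$, then the customers outside $Z$ can be served, with split deliveries, by routes of total weight at most $w(K)$.*

*Proof.* Take integers $d_{js}$ as in Subsection 3.2. For $j\notin Z$ we have $d_{j0}=0$, and $d_{js}>0$ only if $K_s$ meets the class of $j$. For each $s\ge1$, apply Lemma 1 to $K_s$ and the set $\{j\notin Z:d_{js}>0\}$, if this set is non-empty. The resulting route delivers $d_{js}$ to each of its customers $j$. □

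### 4.1. Inequalities with bounded right-hand side

This is our main result.

**Theorem 1.** *For every $k\ge1$, the relaxation $F_k$ is the projection of a linear system with $2^{O(k^2)}(nQ)^{O(k)}$ variables and constraints. Every $x\in F_k$ satisfies:*

*(a) all KLM inequalities;*

*(b) all RC inequalities (2) with right-hand side at most $k$;*

*(c) every split-valid metric inequality $wx\ge\gamma$ with $w$ integral and $\gamma\le k$.*

*For unit demands, (c) covers every valid metric inequality with $w$ integral and $\gamma\le k$.*

*Proof.* The size bound follows from Proposition 3, and (a) is Proposition 1.

For (c), apply Lemma 3 with $Z$ the class of the depot, $\ell=k$ and $\mathcal H=\{x:wx\ge\gamma\}$. By (9), it suffices to show that $w(K)\ge\gamma$ in both cases of the lemma.

In case (i), a route of $K$ enters each active class that it meets along an arc of weight at least 1. Hence $w(K)\ge\nu(K)=k\ge\gamma$.

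In case (ii), serve the customers outside $Z$ as in Lemma 4. Serve each customer in $Z$ by a vehicle of its own, at weight zero. This is a split solution of weight at most $w(K)$, so $w(K)\ge\gamma$.

For (b), use the same argument with $w=w^S$ and $\gamma=2\lceil q(S)/Q\rceil\le2k$. Only case (i) changes. Now $\nu(K)$ is the number of routes meeting $S$, so $w(K)\ge2\nu(K)=2k\ge\gamma$. □

The system can be written down in time polynomial in the stated size bound. For fixed $k$, one can thus optimize over $F_k$ in pseudo-polynomial time.

Since $F_k\subseteq B\cap X_0(\emptyset)$, the resulting bound is at least as good as those of the multi-commodity flow formulations in [14] and of set partitioning with non-elementary routes. In the example of Subsection 2.2, with costs $w^{V_c}$, level 2 gives the optimal value 4. Set partitioning with elementary routes gives only $2+2/Q$.

**Corollary 1.** *Every $x\in F_k$ satisfies*

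$$x(\delta^+(S))\ge\frac{k}{k+1}\,\lceil q(S)/Q\rceil\qquad(S\subseteq V_c).\tag{12}$$

*Proof.* Let $\rho=\lceil q(S)/Q\rceil$. If $\rho\le k$, use Theorem 1(b). Otherwise the FC inequality gives $x(\delta^+(S))>\rho-1\ge\rho k/(k+1)$. □

### 4.2. Inequalities of bounded order

Corollary 1 places no restriction on the right-hand side. An approximate statement of this kind holds for all split-valid metric inequalities of bounded order, for instance for the comb inequalities of Subsection 2.3 with a bounded number of teeth. The coefficients may be arbitrary real numbers.

**Theorem 2.** *Let $p\ge1$, $0<\varepsilon<1$ and $k\ge p(4p/\varepsilon)^p$. If $wx\ge\gamma$ is a split-valid metric inequality of order at most $p$ with $\gamma>0$, then every $x\in F_k$ satisfies $wx\ge(1-\varepsilon)\gamma$.*

*Proof.* We handle the classes far from the depot with Lemma 3, and the others by the usual rounding of a basic solution.

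The *distance* of a class is $w_{0j}+w_{j0}$, where $j$ is any of its members. Put $\eta=\varepsilon/(4p)$. One of the $p+1$ disjoint intervals $(\eta^{i+1}\gamma,\eta^i\gamma]$, $0\le i\le p$, contains the distance of no class. Let $\theta=\eta^i$ for such an $i$. Let $Z$ be the union of the classes of distance at most $\eta\theta\gamma$. The active classes then have distance greater than $\theta\gamma$. Apply Lemma 3 with $\ell=\lceil p/\theta\rceil\le k$ and $\mathcal H=\{x:wx\ge(1-\varepsilon)\gamma\}$.

In case (i), at least $\ell/p\ge1/\theta$ routes of $K$ meet an active class. Each has weight greater than $\theta\gamma$, so $w(K)\ge\gamma$, and (9) applies.

In case (ii), $K$ has $t<\ell$ routes. Let $x\in X_0(K)$, with $\varphi$ and $z$ as in (7). We construct a split solution of weight at most $wx+\varepsilon\gamma$, which suffices by split-validity. The customers outside $Z$ are served as in Lemma 4, and those equivalent to the depot at weight zero.

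Let $c$ range over the remaining classes, and put

$$m_{cR}=\sum_{j\in c}q_j\,\chi^R(\delta^-(\{j\})),\qquad u_c=\sum_{j\in c}q_j\sum_{a\in A(K)}\varphi^a(\delta^-(\{j\})).$$

Then $\sum_cm_{cR}\le Q$ for each $R\in\Omega$, and $\sum_cu_c\le tQ$ by (8). By (1) and (7),

$$\sum_{R\in\Omega}m_{cR}\,z_R=q(c)-u_c\qquad\text{for each }c.$$

There are at most $p$ of these equations. So they have a solution $z^*\ge0$ with at most $p$ non-zero entries and $\sum_Rz^*_Rw(R)\le\sum_Rz_Rw(R)$.

Send $\lfloor z_R^*\rfloor$ vehicles along each walk $R$, each carrying $m_{cR}$ units for class $c$. The demand of $c$ left over is the non-negative integer

$$e_c=u_c+\sum_R\big(z^*_R-\lfloor z^*_R\rfloor\big)m_{cR},$$

and $\sum_ce_c\le(t+p)Q$. Serve it by $\lceil e_c/Q\rceil$ return trips from the depot to $c$. There are at most $\ell+2p$ such trips in all, each of weight at most $\eta\theta\gamma$.

Each class $c$ now receives exactly $q(c)$ units. Divide them among its customers according to their demands, and use Lemma 1 to turn each walk that delivers something into a route. By (9), the resulting split solution has weight at most

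$$w(K)+\sum_Rz_Rw(R)+(\ell+2p)\eta\theta\gamma\ \le\ wx+4p\eta\gamma\ =\ wx+\varepsilon\gamma,$$

where we used $(\ell+2p)\theta\le p+(1+2p)\theta\le4p$. □

The formulation does not depend on the costs. For unit demands and $k$ as in Theorem 2, the single polytope $F_k$ therefore gives a lower bound of at least $1-\varepsilon$ times the optimum for every metric cost vector of order at most $p$. By Subsection 2.2, the set partitioning relaxation fails to do this already for $p=1$, for any $\varepsilon<1/2$.

### 4.3. Inequalities that are not split-valid

The Hall formula ignores the bin packing aspect of the CVRP. A larger formula captures it exactly.

**Theorem 3.** *For every $k\ge1$ there is a nested flow relaxation of size $n^{O(k^2\log(Q+1))}$ that satisfies:*

*(a) all KLM inequalities;*

*(b) the inequalities $x(\delta^+(S))\ge\min\{k,r(S)\}$ for all $S\subseteq V_c$;*

*(c) every valid metric inequality $wx\ge\gamma$ with $w$ integral and $\gamma\le k$.*

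*Proof.* We build a formula that accepts $G$ if and only if $G$ contains a feasible assignment, using the halving argument of Savitch [20]. For $I\subseteq V_c$ and $b\in\{0,\dots,Q\}^t$, let $E(I,b)$ express that the customers in $I$ can be assigned within $G$ so that each $s\ge1$ receives demand at most $b_s$. Then

$$E(\{j\},b)=y_{j0}\vee\bigvee_{s\ge1:\ q_j\le b_s}y_{js},\qquad E(I,b)=\bigvee_{0\le b'\le b}\big(E(I',b')\wedge E(I'',b-b')\big),$$

where $I'$ and $I''$ are the two halves of $I$. The formula $\psi_t=E(V_c,(Q,\dots,Q))$ is admissible and has size at most $(t+1)\big(2(Q+1)^t\big)^{\lceil\log_2n\rceil}$. Proposition 3 gives the size bound, and Proposition 1 gives (a).

For (b) and (c), repeat the proof of Theorem 1. Case (i) is unchanged. In case (ii), $G(K)$ contains a feasible assignment $\pi$. For $j\notin Z$ we have $\pi(j)\ge1$, and $K_{\pi(j)}$ meets the class of $j$. Apply Lemma 1 to $K_s$ and $\pi^{-1}(s)\setminus Z$ for each $s\ge1$ for which this set is non-empty, and serve the customers in $Z$ singly. This is an ordinary solution of weight at most $w(K)$, so validity gives $w(K)\ge\gamma$. □

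### 4.4. A formulation of polynomial size

We can also make the size independent of $Q$, at the price of a small slack in the capacity.

**Theorem 4.** *For $k\ge1$ and $0<\varepsilon\le1$, the CVRP has a formulation with $2^{O(k^2)}(n/\varepsilon)^{O(k)}$ variables and constraints whose LP relaxation implies the GLM inequalities, together with every metric inequality $wx\ge\gamma$, with $w$ integral and $\gamma\le k$, that is split-valid for capacity $(1+\varepsilon)Q$. For $\varepsilon=1/k$, it also implies*

$$x(\delta^+(S))\ge\left\lceil\frac{q(S)}{(1+1/k)Q}\right\rceil\qquad\text{for all }S\subseteq V_c.$$

*Proof.* In (6), replace $KP$ by $\{y\in[0,1]^{V_c}:\sum_iq_iy_i\le Q\}$. The proof of Proposition 1 still gives the GLM inequalities. In (7), replace the second sum by an arbitrary non-negative vector. Then $B$ and $X_0(K)$ have size polynomial in $n$ and $k$. The construction in Proposition 3, Lemma 3 and the bound $wx\ge w(K)$ are unaffected.

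Put $Q'=\lceil n/\varepsilon\rceil$ and $q'_j=\lfloor q_jQ'/Q\rfloor$. Let $\psi_t$ accept $G$ if and only if $D_\emptyset(G)=\emptyset$ and $q'(D_U(G))\le|U|Q'$ for all non-empty $U$. This formula is admissible, and it has size $(t+1)2^t(n/\varepsilon)^{O(1)}$. If it accepts $G$, then for non-empty $U$,

$$q(D_U(G))\le\big(q'(D_U(G))+n\big)Q/Q'\le|U|Q+\varepsilon Q.$$

Since the left-hand side is an integer, (10) holds for the capacity $Q+\lfloor\varepsilon Q\rfloor$. Thus Lemma 4 holds with that capacity, and the proofs of Theorem 1(b) and (c) apply.

For the last statement, let $\rho$ be its right-hand side and $\zeta=q(S)/Q$. The case $\rho\le k$ has just been covered. If $\rho>k$, then $\zeta>k+1$, and the FC inequality gives $x(\delta^+(S))\ge\zeta>\zeta k/(k+1)+1>\rho$. □

So, with $\varepsilon=1/k$ and for *every* cost vector, this formulation gives a bound at least as large as the two-index relaxation with all RC inequalities for capacity $(1+1/k)Q$.

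## 5. The CVRP: lower bounds on the size

The exponent in Theorem 1 has the right order in $k$. The reason is that for $Q=2$ the RC inequalities contain the odd set inequalities for matchings. Avis and Tiwary [2] used matchings in a similar way for the comb inequalities of the Traveling Salesman Problem.

Let $\mathcal M$ be the matching polytope of the complete graph on $n$ vertices. Extending work of Rothvoss [19], Sinha [21, Theorem 1.2] proved the following. There is a constant $0<\kappa<1$ such that, for $2/n\le\varepsilon\le1$, every extended formulation of a polytope $\mathcal M'$ with $\mathcal M\subseteq\mathcal M'\subseteq(1+\varepsilon)\mathcal M$ has at least $\binom{n}{\kappa/\varepsilon}$ inequalities.

**Theorem 5.** *Consider the instance with unit demands and $Q=2$, and let $1\le k\le n-1$. Let $X\supseteq P$ be a polyhedron that satisfies either all RC inequalities with right-hand side at most $k$, or all inequalities (12). Then every linear system projecting onto $X$ has at least $\binom{n}{\kappa(k+1)/2}-(n+1)^2$ inequalities.*

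*Proof.* For customers $i\ne j$, put $\xi_{\{i,j\}}=x_{ij}+x_{ji}$. Add to the system the equations (1), non-negativity, and the constraints $\sum_j\xi_{\{i,j\}}\le1$ for $i\in V_c$. These are valid for $P$, and fewer than $(n+1)^2$ of them are inequalities. Let $\mathcal M'$ be the projection of the result onto $\xi$. Every matching defines a solution, so $\mathcal M\subseteq\mathcal M'$.

Put $\varepsilon=2/(k+1)$ and let $\xi\in\mathcal M'$. Let $S\subseteq V_c$ have $|S|=2\rho-1$ with $\rho\ge2$, and let $\xi(S)$ be the sum of $\xi$ over the pairs inside $S$. By (1), $\xi(S)=2\rho-1-x(\delta^+(S))$. We claim that $\xi(S)\le(1+\varepsilon)(\rho-1)$.

Suppose first that $X$ satisfies the RC inequalities with right-hand side at most $k$. If $\rho\le k$, then $\xi(S)\le\rho-1$. If $\rho>k$, then
$$\xi(S)\le|S|/2\le\Big(1+\frac1{2k}\Big)(\rho-1)\le(1+\varepsilon)(\rho-1).$$
If instead $X$ satisfies (12), then
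$$\xi(S)\le\rho-1+\frac{\rho}{k+1}\le(1+\varepsilon)(\rho-1).$$
This proves the claim. By Edmonds' description of $\mathcal M$ [8], we have $\xi/(1+\varepsilon)\in\mathcal M$, and Sinha's theorem applies. □

For $Q=2$ and large fixed $k$, the smallest formulation implying the RC inequalities with right-hand side at most $k$ therefore has size $n^{\Theta(k)}$. Taking $k=n-1$ shows that a formulation implying all RC inequalities needs size $2^{\Omega(n)}$. So some restriction such as the one in Theorem 1(b) is unavoidable.

## 6. Conclusion

Flow formulations of pseudo-polynomial size yield by projection considerably more than subtour elimination and multistar inequalities. For any fixed $k$, they yield the RC inequalities with right-hand side at most $k$, and all split-valid metric inequalities with integer coefficients and right-hand side at most $k$. For the RC inequalities, the exponent of $n$ is optimal up to a constant factor.

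The formulations are far too large to be used directly, and we do not claim that they dominate set partitioning with elementary routes. Two questions remain. The first is whether the conclusion of Theorem 3 can be reached in pseudo-polynomial size for fixed $k$. The second is whether level 2, which already cuts off points of the set partitioning relaxation, has a version small enough for computation.
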